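# Coreset for k-means of lines by halving directions

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In the *k-means for lines* problem we are given $n$ lines in $\mathbb R^d$ and seek $k$ points that minimize the sum of squared distances from each line to its nearest point. Marom and Feldman showed that a small weighted subset of the lines (a coreset) preserves this sum up to $1\pm\varepsilon$, for all choices of $k$ points at once.

We give a short proof of their theorem. One triangle inequality and one halving argument split the input into $O(k2^k\log n)$ sets, and a uniform sample from each set is a coreset. The proof needs no bi-criteria approximation, no theorem on weighted centers and no importance sampling theorem. The construction takes time linear in $n$ and $d$. It also lowers the dependence on $k$ from $k^{O(k)}$ to $2^{O(k)}$, which is optimal up to the constant in the exponent.

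## 2 Introduction

Coresets for clustering points rest on the triangle inequality: a center that is near one point is near all its neighbors. This fails for lines. Two lines may meet at a tiny angle, while a center on one of them is very far from the other.

A weaker statement survives. Among lines that pass near a common point, a center that is near two of them is also near every line whose angle to one of the two is at most comparable to the angle between them. This is the only fact about lines that the construction below needs.

### 2.1 Preliminaries

- $L$ is a set of $n\ge2$ lines in $\mathbb R^d$, with repetitions allowed. Time is measured in operations on real numbers, and ties may be resolved in any way.
- A *query* is a nonempty set $C\subseteq\mathbb R^d$ of at most $k$ points, called centers. We write $\operatorname{dist}(\ell,C)$ for the Euclidean distance from a line $\ell$ to its nearest center.
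- $r_t(C)$ is the $t$-th largest of the $n$ numbers $\operatorname{dist}(\ell,C)$, $\ell\in L$. Thus fewer than $t$ lines are farther than $r_t(C)$ from $C$.
- $\rho(\ell,\ell')$ is the sine of the angle between the directions of $\ell$ and $\ell'$. For unit directions $v,v'$ it equals $\|vv^T-v'v'^T\|_F/\sqrt2$, so it satisfies the triangle inequality. For a finite set $F$ of lines, $\operatorname{diam}F$ is its diameter under $\rho$.
- Throughout, $K=(k+1)2^{k+2}$ and $\alpha=245$.

### 2.2 Problem Statement

Fix a non-decreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(\lambda x)\le\lambda^2\varphi(x)$ for all $\lambda\ge1$, and let
$$\operatorname{cost}(L,C)=\sum_{\ell\in L}\varphi(\operatorname{dist}(\ell,C)).$$
This covers squared distances, plain distances, and M-estimators such as Huber's.

**Definition 2.1 ($(k,\varepsilon)$-coreset)** *A subset $S\subseteq L$ with weights $\mu:S\to[0,\infty)$ is a $(k,\varepsilon)$-coreset for $L$ if every query $C$ satisfies*
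$$\Big|\sum_{\ell\in S}\mu(\ell)\,\varphi(\operatorname{dist}(\ell,C))-\operatorname{cost}(L,C)\Big|\le\varepsilon\operatorname{cost}(L,C).$$

### 2.3 Related Work

The coreset theorem is Theorem 3.2 of Marom and Feldman [1], where the size and running time are left as placeholders. The published version [2] states that $dk^{O(k)}\log(n)/\varepsilon^2$ lines suffice. The construction in its extended version samples $O(\log^2n)$ lines when the other parameters are fixed, and takes $O(d^2nk\log k\log n)+ndk^{O(k)}$ time.

Their proof computes a bi-criteria approximation, translates the lines to its centers, and reduces to clustering points on a sphere with $2k$ weighted centers. It then invokes the sensitivity bound of Feldman and Schulman [3] and importance sampling [4]. The bound in [3] is itself proved through $k$ nested robust medians, each of which keeps about a $1/k$ fraction of the points. The survivors are removed and the process is repeated. Jubran et al. [5] adapted this scheme to sets of points. Lotan et al. [6] treated sets of lines by a reduction to clustering colored points, with size $O(\log^2n)$ and time $O(n\log n)$ for fixed parameters.

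Several ideas below come from earlier work:

- Narrowing the input $k$ times and peeling off the survivors comes from [3].
- Closest points of pairs of lines, and the passage to directions around a common point, come from [1, 2].
- Uniform sampling from the parts of a partition was used for points by Chen [7].

The simplification has two sources. We narrow by a two-way split (Claim 4.3), which we have not found in earlier work and which replaces the theorem of [3]. We also compare distances with the single number $r_t(C)$ instead of a sum, so that no line has to be moved and uniform samples suffice. The coreset theorem then relies on just two classical results, both on VC-dimension and both stated in Section 4.2.

**Other works.** Varadarajan and Xiao [8] bound sensitivities by peeling off coresets for the maximum distance. Braverman et al. [9] apply that method to axis-parallel flats. Har-Peled [10] gave a lower bound exponential in $k$ for weighted centers on the real line, and Claim 4.9 is a counterpart for lines.

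## 3 Coreset for k-means for lines

A uniform sample from a set is accurate if no member of the set can be unusually expensive. We therefore look for sets of the following kind.

**Definition 3.1 (light set)** *A set $G\subseteq L$ of $t\ge1$ lines is light if $\operatorname{dist}(\ell,C)\le\alpha\, r_t(C)$ for every $\ell\in G$ and every query $C$.*

Every singleton is light. Algorithm 1 partitions $L$ into few light sets and samples from each of them.

**Theorem 3.2** *Let $L$ be a set of $n$ lines in $\mathbb R^d$, let $k\ge1$, and let $\varepsilon,\delta\in(0,1)$. Algorithm 1 runs in $2^{O(k)}nd\log(2/\delta)$ time and returns at most*
$$\frac{2^{O(k)}\log n}{\varepsilon^2}\Big(d+\log\frac{2\log n}{\delta}\Big)$$
*weighted lines. With probability at least $1-\delta$ they form a $(k,\varepsilon)$-coreset for $L$. Moreover, a $(k,\varepsilon)$-coreset of size $2^{O(k)}d\log(n)/\varepsilon^2$ always exists.*

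**Algorithm 1:** CORESET$(L,k,\varepsilon,\delta)$

1. Let $\mathcal G\leftarrow$ PARTITION$(L,k,\delta)$; see Algorithm 2.
2. Let $\eta\leftarrow\varepsilon/(4K\alpha^2)$ and $m\leftarrow\lceil c_0(V+\ln(2|\mathcal G|/\delta))/\eta^2\rceil$. Here $V=O(dk\log 2k)$ and the constant $c_0$ are given in Section 4.2.
3. For every $G\in\mathcal G$ with $|G|\le m$, output all its lines with weight $1$.
4. For every other $G\in\mathcal G$, output $m$ independent uniform samples from $G$, each with weight $|G|/m$. Weights of repeated samples add up.

Exhaustive search on the coreset gives the approximation scheme of [1, Theorem 3.3].

**Theorem 3.3** *Fix $d,k,\varepsilon,\delta$, and let $\varphi(x)=x^2$ or $\varphi(x)=x$. With probability at least $1-\delta$, a query whose cost is at most $1+\varepsilon$ times the minimum can be computed in $O(n)$ time.*

## 4 Proof of Correctness

### 4.1 Partition into light sets

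Each round of Algorithm 2 takes a bundle of lines that pass near one point, and halves it $k$ times by direction. A *midpoint* of two lines is the midpoint of a shortest segment joining them.

**Algorithm 2:** PARTITION$(L,k,\delta)$

Set $X\leftarrow L$. While $|X|\ge K$, perform the following round.

1. Let $t$ be the power of two with $Kt\le|X|<2Kt$. Let $u\leftarrow2^{k+1}t$ and $s\leftarrow\lceil2K\ln(Kn/(\delta t))\rceil$.
2. Draw $s$ independent uniform pairs from $X\times X$ and compute a midpoint of each. The *anchor* $b$ is the midpoint with the smallest distance to its $u$-th nearest line in $X$. Let $Y$ be the $u$ lines of $X$ nearest to $b$.
3. Perform the following *halving* $k$ times.
   - Draw $s$ independent uniform lines from $Y$. The *pivot* $a$ is the drawn line that minimizes the $t$-th smallest value of $\rho(a,\cdot)$ on $Y$.
   - Let $R$ be the $t$-th largest value of $\rho(a,\cdot)$ on $Y$.
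   - Replace $Y$ by the larger of $\{\ell\in Y:\rho(a,\ell)\le R/2\}$ and $\{\ell\in Y:R/2<\rho(a,\ell)\le R\}$.
4. Output a set of any $t$ lines of $Y$, and delete them from $X$.

Finally, output each line left in $X$ as a singleton.

Let $Y_0\supseteq\dots\supseteq Y_k$ be the successive values of $Y$ in a round. A halving keeps at least $(|Y|-t)/2$ lines, so by induction
$$|Y_i|\ge(2^{k-i+1}-1)\,t\ge(k-i+1)\,t.\tag{1}$$
In particular, every step is well defined.

**Theorem 4.1** *Algorithm 2 runs in $2^{O(k)}nd\log(2/\delta)$ time. It partitions $L$ into sets whose sizes are powers of two, with at most $2K$ sets of each size. With probability at least $1-\delta/2$, all the sets are light.*

We first treat the geometry and the halving, and then the random choices. The analysis asks the following of these choices.

- Let $r^*$ be the smallest radius of a closed ball that meets $2u$ lines of $X$. A point $b$ is a *good anchor* if at least $u$ lines of $X$ pass within $7r^*$ of it.
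- Let $D^*$ be the smallest diameter of a set of $t$ lines in the current $Y$. A line $a$ is a *good pivot* if at least $t$ lines $\ell\in Y$ have $\rho(a,\ell)\le D^*$.

The radius $r^*$ is attained, because the largest distance from a point $p$ to finitely many given lines is a norm of an affine function of $p$.

#### 4.1.1 Geometry and halving

**Claim 4.2** *Let $F$ be a finite set of lines, each passing within $r$ of both points $p$ and $q$. Let $f\in F$ and $\lambda\ge0$. If a line $\ell$ satisfies $\operatorname{dist}(\ell,p)\le r$ and $\rho(\ell,f)\le\lambda\operatorname{diam}F$, then $\operatorname{dist}(\ell,q)\le(4\lambda+3)r$.*

**Proof.** We may assume that $\Delta=\|p-q\|>0$. Let $h$ be the line through $p$ and $q$. For any line $g$, orthogonal projection along $g$ maps $g,p,q$ to the vertices of a triangle with side lengths
$$\operatorname{dist}(g,p),\qquad\operatorname{dist}(g,q),\qquad\Delta\,\rho(g,h).$$
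Hence $\Delta\,\rho(g,h)\le2r$ for every $g\in F$, and so $\Delta\operatorname{diam}F\le4r$. The triangle for $g=\ell$ gives
$$\operatorname{dist}(\ell,q)\le r+\Delta\,\rho(\ell,f)+\Delta\,\rho(f,h)\le r+4\lambda r+2r.\qquad\square$$

**Claim 4.3** *Suppose that all pivots of a round are good. Color the lines of $Y_0$ with at most $k$ colors, leaving fewer than $t$ lines uncolored. Then there are a set $F\subseteq Y_0$ of lines of one color and a line $f\in F$ such that $\rho(\ell,f)\le8\operatorname{diam}F$ for every $\ell\in Y_k$.*

**Proof.** By (1), $Y_k$ contains a colored line, so the $k$ halvings cannot each lose a color. Let $Y_i\to Y_{i+1}$ be the first halving that loses none, with pivot $a$ and radius $R$. Then $Y_i$ has at most $k-i$ color classes, and each of them meets $Y_{i+1}$. By (1), some class has at least $t$ lines.

Suppose that every class in $Y_i$ has diameter less than $R/4$. Then $D^*<R/4$, and we find two classes on opposite sides of the split.

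- Since $a$ is good, at least $t$ lines of $Y_i$ have $\rho(a,\cdot)<R/4$. One of them is colored, and its whole class has $\rho(a,\cdot)<R/2$.
- By the choice of $R$, at least $t$ lines of $Y_i$ have $\rho(a,\cdot)\ge R$. One of them is colored, and its whole class has $\rho(a,\cdot)>3R/4$.

The set $Y_{i+1}$ cannot meet both classes, which is a contradiction.

So some class $F$ has $\operatorname{diam}F\ge R/4$. Take $f\in F\cap Y_{i+1}$. Every $\ell\in Y_k\subseteq Y_{i+1}$ satisfies $\rho(\ell,f)\le\rho(\ell,a)+\rho(a,f)\le2R\le8\operatorname{diam}F$. $\square$

**Corollary 4.4** *If the anchor and all pivots of a round are good, then the round outputs a light set.*

**Proof.** Fix a query $C$ and let $r=r_t(C)$. Color each line of $X$ that passes within $r$ of $C$ by its nearest center. Fewer than $t$ lines stay uncolored. Since $|X|\ge Kt=2(k+1)u$, some color has at least $2u$ lines. Hence $r^*\le r$, and every line of $Y_0$ passes within $7r$ of $b$.

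Take $F$ and $f$ from Claim 4.3, and let $c\in C$ be the color of $F$. Apply Claim 4.2 with $p=b$, $q=c$, radius $7r$ and $\lambda=8$. It gives $\operatorname{dist}(\ell,c)\le35\cdot7r=\alpha r$ for every $\ell\in Y_k$. $\square$

#### 4.1.2 The random choices

**Claim 4.5** *Each drawn candidate for a pivot or an anchor is good with probability at least $1/(2K)$.*

**Proof.** Fix $t$ lines of $Y$ with diameter $D^*$. Each of them is a good pivot, and one of them is drawn with probability $t/|Y|\ge2^{-k-1}\ge1/(2K)$.

For the anchor, fix a set $H\subseteq X$ of $2u$ lines that pass within $r^*$ of a point $p$. For each $g\in H$, sort $H$ by $\rho(g,\cdot)$ and cut it into a near half and a far half. Suppose that the drawn pair $(g,g')$ has $g\in H$ and $g'$ in the far half for $g$. Since $|X|<4(k+1)u$, this has probability
$$\frac{2u\cdot u}{|X|^2}>\frac1{8(k+1)^2}\ge\frac1{2K}.$$
The lines $g,g'$ are at distance at most $2r^*$, so both pass within $r^*$ of their midpoint $q$. By Claim 4.2 with $F=\{g,g'\}$, $f=g$ and $\lambda=1$, the $u$ lines of the near half pass within $7r^*$ of $q$. $\square$

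**Proof of Theorem 4.1.** A round with parameter $t$ deletes $t$ lines and requires $Kt\le|X|<2Kt$. So there are at most $K$ rounds for each $t$. Fewer than $K$ singletons are added at the end.

A selected anchor or pivot is good whenever one of its $s$ candidates is. Given all earlier choices, it is therefore bad with probability at most $e^{-s/(2K)}\le\delta t/(Kn)$. A round makes $k+1$ selections. The values of $t$ in the successive rounds depend only on $n$ and $k$, and sum to at most $n$. Thus all selections are good except with probability $(k+1)\delta/K\le\delta/2$, and then Corollary 4.4 applies to every round.

With linear-time selection, a round takes $O(ksd|X|)=2^{O(k)}dt\log(2n/(\delta t))$ time. Summing over at most $K$ rounds for each power of two $t\le n$ gives $2^{O(k)}nd\log(2/\delta)$. $\square$

### 4.2 VC-dimension and sampling

A *range* is a set $\{\ell\in L:\operatorname{dist}^2(\ell,C)>\tau\}$, where $C$ is a query and $\tau\in\mathbb R$. The next bound is standard and also appears in [1].

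**Lemma 4.6** *The ranges have VC-dimension at most $V$, for some $V=O(dk\log2k)$.*

**Proof.** We use Warren's bound [11] in the form given in [12]: $M\ge v$ real polynomials of degree at most $2$ in $v$ variables realize at most $(16eM/v)^v$ sign vectors in $\{-,0,+\}^M$.

Whether $\ell$ lies in a range is determined by the signs of the $k$ quadratics $\operatorname{dist}^2(\ell,c_i)-\tau$ in the $v=dk+1$ variables $(c_1,\dots,c_k,\tau)$. If $h\ge v$ lines are shattered, then $2^h\le(16ekh/v)^v$. This forces $h/v=O(\log2k)$. $\square$

**Theorem 4.7 (uniform sampling [13])** *There is an absolute constant $c_0$ with the following property. Let a family of subsets of a finite set $G$ have VC-dimension at most $V$, where $V\ge1$, and let $\eta,\gamma\in(0,1)$. Draw $m\ge c_0(V+\ln(1/\gamma))/\eta^2$ independent uniform samples from $G$. With probability at least $1-\gamma$, for every set $A$ in the family, the fraction of samples in $A$ is within $\eta$ of $|A|/|G|$.*

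**Proof of Theorem 3.2.** By Theorem 4.1 we have $|\mathcal G|\le2K(1+\log_2n)$. The output has at most $m|\mathcal G|$ lines, which is the stated size. Steps 3 and 4 output at most $n$ lines, so the time bound also follows from Theorem 4.1.

Apply Theorem 4.7 to each sampled set, with $\gamma=\delta/(2|\mathcal G|)$. With probability at least $1-\delta$, all sets of $\mathcal G$ are light and all samples are $\eta$-accurate on all ranges. Assume this, fix a query $C$, and write $\psi(\ell)=\varphi(\operatorname{dist}(\ell,C))$ and $r_i=r_i(C)$.

Let $G\in\mathcal G$ have size $t$. Lightness gives $\psi\le\alpha^2\varphi(r_t)$ on $G$. So the average of $\psi$, over $G$ or over its sample, is the integral over $y\in[0,\alpha^2\varphi(r_t)]$ of the fraction of lines with $\psi>y$. Each set $\{\psi>y\}$ is a range, as $\varphi$ is monotone and $L$ is finite. The two averages therefore differ by at most $\eta\alpha^2\varphi(r_t)$, and $G$ contributes an error of at most $\eta\alpha^2t\varphi(r_t)$.

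The numbers $r_i$ are non-increasing, so $t\varphi(r_t)\le2\sum_{t/2<i\le t}\varphi(r_i)$. Summing over the powers of two $t\le n$, the total error is at most
$$2K\eta\alpha^2\sum_{t}t\,\varphi(r_t)\le4K\eta\alpha^2\sum_{i=1}^n\varphi(r_i)=\varepsilon\operatorname{cost}(L,C).$$

For the last assertion, fix a partition into light sets as in Theorem 4.1. Theorem 4.7 with $\gamma=1/2$ shows that each set has an $\eta$-accurate sample of size $O(V/\eta^2)$. The same calculation applies to these samples. $\square$

**Proof of Theorem 3.3.** Compute a coreset of $M=O(\log^2n)$ lines in $O(n)$ time. We enumerate its clusterings, as is done for points in [14]. The assignment of its lines to their nearest centers is determined by the signs of the quadratics $\operatorname{dist}^2(\ell,c_i)-\operatorname{dist}^2(\ell,c_j)$. The realizable sign vectors of $O(M)$ quadratics in a fixed number of variables can be listed in $M^{O(1)}$ time [15].

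For each resulting assignment, optimize the center of each cluster separately. For $\varphi(x)=x^2$ this is linear least squares. For $\varphi(x)=x$, write each distance as the norm of an affine function of the center, and approximate the Euclidean norm within $1+\varepsilon$ by a polyhedral norm with $O(1)$ facets. The objective is then linear on each cell of an arrangement of $O(M)$ hyperplanes in $\mathbb R^d$, and is minimized in $M^{O(1)}$ time.

The best query found is within $1+\varepsilon$ of optimal on the coreset, hence within $(1+\varepsilon)^2/(1-\varepsilon)$ of optimal on $L$. Rescaling $\varepsilon$ completes the proof. $\square$

### 4.3 Sensitivity

The proofs above did not use sensitivities, but the partition also bounds them. The *sensitivity* of $\ell\in L$ is the supremum of $\varphi(\operatorname{dist}(\ell,C))/\operatorname{cost}(L,C)$ over the queries of positive cost. The following statement strengthens [1, Theorem 4.13].

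**Theorem 4.8** *The sensitivities of the lines of $L$ sum to $O(k2^k\log n)$.*

**Proof.** We have $\operatorname{cost}(L,C)\ge t\varphi(r_t(C))$, so each line in a light set of size $t$ has sensitivity at most $\alpha^2/t$. Each of the $O(K\log n)$ sets of Theorem 4.1 thus contributes at most $\alpha^2$. $\square$

Finally, exponential growth in $k$ cannot be avoided. In particular, the sample size printed in Theorem 13 of the extended version of [2], which is polynomial in $k$, must be read with the factor $k^{O(k)}$ given in that paper's abstract.

**Claim 4.9** *Let $\varphi(x)=x$ or $\varphi(x)=x^2$. There are $n=2^k$ lines in the plane such that every $(k,1/2)$-coreset contains all of them.*

**Proof.** Let $\theta=1/(25n)$. For $\sigma\in\{0,1\}^k$, let $\ell_\sigma$ be the line through the origin with slope $\sum_{i=1}^k\sigma_i\theta^i\in[0,1]$. All these lines are at distance between $1/\sqrt2$ and $1$ from the query $\{(0,1),\dots,(0,k)\}$. So a coreset has total weight at most $3n$.

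Fix $\sigma$. Let $c_i$ be the point with first coordinate $\theta^{-i}$ on the line obtained by flipping bit $i$ of $\sigma$. The vertical distance from $\ell_\sigma$ to each $c_i$ is $1$, so the query $\{c_1,\dots,c_k\}$ costs at least $1/2$. A line whose index first differs from $\sigma$ in bit $i$ passes within $\theta/(1-\theta)\le2\theta$ of $c_i$. A coreset without $\ell_\sigma$ would therefore report a cost of at most $6n\theta<1/4$, a contradiction. $\square$
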